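# The Exact Learning-Rate Threshold and Tight Convergence Rates of Cooperative Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative gradient coding (CoGC), clients keep training locally until the server recovers their aggregate, so outages make the synchronization interval random and unbounded. Weng, Li, Xiao and Skoglund gave a non-convex convergence bound for CoGC when the learning rate is small enough. We determine how small it must be. For $L$-smooth objectives, $I$ local steps per round, outage probability $P_O$ and learning rate $\eta\le1/L$, CoGC is stable on all problems exactly when $P_O(1+\eta L)^{2I}\le1$. We prove a convergence bound on both sides of this threshold. It is tight up to constants at and below the threshold, and also above it unless gradient noise dominates data dissimilarity. Above the threshold, the error floor is a fractional power of the dissimilarity, and the loss can diverge almost surely even with exact gradients. We also find the exact divergence exponent and the rate under the best constant learning rate.

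## I. Introduction

Federated learning (FL) over wireless links must cope with clients whose updates do not reach the parameter server (PS). CoGC [1] handles these stragglers by applying gradient coding [2] to model updates exchanged between neighbors. In each round, PS obtains either the full aggregate or nothing. After a failure, the clients continue from their own models. Thus CoGC is quantized local stochastic gradient descent (SGD) with a geometric number of rounds between synchronizations.

Theorem 1 of [1] bounds the smallest expected squared gradient norm over $T$ rounds by $O(T^{-1/2})$, for one prescribed learning rate that is assumed to be small. Data dissimilarity enters its leading term. Its proof uses a drift estimate [1, Lemma 4] that requires $K(K+1)\eta^2L^2<1$, where $K$ is the number of consecutive local steps. If $P_O>0$, this condition fails with positive probability for every $\eta>0$. We show that such long outages decide whether CoGC is stable.

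The strongest earlier guarantee that we know for this iteration is due to Koloskova et al. [3]. It covers random synchronization without quantization, with $\eta L\,\mathbb E[K]$ below a small constant. The sequel [4] to [1] adds a second decoder. For deterministic intervals, lower bounds on convex problems appear in [5]–[7], and improved upper bounds under weak convexity in [8]. Sharp rates for the different algorithm SCAFFOLD appear in [9]. To our knowledge, no earlier work finds the stability threshold of non-convex local SGD under random outages, or its behavior beyond that threshold. Our threshold has the same form as the critical loss probability in Kalman filtering with intermittent observations [10]. Here, however, the dynamics are nonlinear, each client descends an objective that is bounded below, and the critical case is stable.

The contributions are the following.

- We bound the convergence rate of CoGC for every $\eta\le1/L$ and every $P_O<1$ (Theorem 1). The constants stay bounded at the threshold.
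- We give matching lower bounds (Theorem 2), and a two-dimensional problem on which CoGC diverges at the fastest possible polynomial rate above the threshold (Theorem 3).
- We determine the rate under the best constant learning rate (Theorem 4). It improves on [3] for nearly homogeneous clients.

## II. Preliminaries and System Model

### A. Federated Learning (FL)

There are $M$ clients, with weights $p_m\ge0$ summing to one. They minimize $F=\sum_mp_mF_m$ over $\mathbb R^d$. A local step of client $m$ is
$$x\leftarrow x-\eta\nabla F_m(x,\xi),\tag{1}$$
where $\xi$ is a fresh sample, independent across steps and clients.

### B. Transmission over Wireless Networks

Updates pass through a quantizer $\mathcal Q$, with independent randomness at each use. As in [1, Lemma 1], the update $v$ that client $m$ contributes to the $r$-th recovery satisfies
$$\mathbb E[\mathcal Q(v)\mid v]=v,\qquad \mathbb E[\|\mathcal Q(v)-v\|^2\mid v]\le\eta^2J_{m,r}^2.\tag{2}$$
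Let $J^2$ bound $\sum_mp_m^2J_{m,r}^2$ for all $r$.

The channels and the code enter only through the probability $P_O\in[0,1)$ that PS cannot decode in a round. Failures are independent across rounds and independent of sampling and quantization. The downlink is reliable. We write $\bar P=1-P_O$.

## III. Cooperative Gradient Coding (CoGC)

We study the process of [1, Algorithm 1], indexed by successful recoveries $r=1,2,\dots$

**Broadcasting:** Every client starts from $\theta_{r-1}$.

**Training:** Client $m$ takes $K_r=IR_r$ steps (1) and reaches $x_{m,r}$. The $R_r$ are i.i.d. with $\Pr(R_r=j)=\bar PP_O^{j-1}$ for $j\ge1$.

**Aggregation:** PS sets $\theta_r=\theta_{r-1}+\sum_mp_m\mathcal Q(x_{m,r}-\theta_{r-1})$.

Results are stated for $n\ge1$ recoveries. By the Chernoff bound, $T$ rounds contain at least $\lceil\bar PT/2\rceil$ recoveries with probability at least $1-e^{-\bar PT/8}$.

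## IV. Performance Analysis

### A. Outage Analysis

Throughout, $0<\eta\le1/L$, and $K$ has the law of $K_r$. Define
$$\tau=\mathbb E[K]=\frac I{\bar P},\qquad h=\eta L\tau,\qquad a=1+\eta L,$$
$$\kappa=P_Oa^{2I},\qquad \gamma=\min\Big\{1,\frac{\ln(1/P_O)}{2I\ln a}\Big\}.$$
Then $\gamma<1$ exactly when $\kappa>1$. Also $P_O\le a^{-2\gamma I}$, with equality if $\kappa\ge1$.

Let $w_k=\Pr(K>k)=P_O^{\lfloor k/I\rfloor}$. Using $\eta L/2\le\ln a\le\eta L$ and $x/(1-e^{-x})\le1+x$, we get
$$w_k\le e^{2\eta LI}a^{-2\gamma k},\qquad \gamma h\le1+\eta LI.\tag{3}$$
If $\kappa>1$, then $\bar P\le2\gamma\eta LI$. Hence, for real $k\ge0$,
$$\Pr(K\ge k)\ge P_O^{k/I}=a^{-2\gamma k},\qquad \gamma h\ge\tfrac12.\tag{4}$$

### B. Non-Convex Convergence Rate Analysis

We use the assumptions of [1].

- **A.1** Each $F_m$ is bounded below and has an $L$-Lipschitz gradient. Let $\Delta>0$ bound $F(\theta_0)-\inf F$.
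- **A.2** Stochastic gradients are unbiased, with variance at most $\sigma^2$.
- **A.3** $\|\nabla F_m(x)-\nabla F(x)\|\le D_m$ for all $x$. Let $D^2$ bound $\sum_mp_mD_m^2$.

Put $\bar\sigma^2=\sigma^2\sum_mp_m^2$ and $\zeta^2=D^2+\sigma^2/\tau$. The worst-case error is
$$W(\eta)=\sup\ \min_{0\le r\le n}\mathbb E\|\nabla F(\theta_r)\|^2,$$
where the supremum is over all dimensions, problems and quantizers satisfying A.1–A.3 and (2). Define
$$\mathcal E(\eta)=\frac{L\Delta}{hn}+\frac{h\bar\sigma^2}{\tau}+\frac{(h+h^2)J^2}{\tau^2}+\Phi,\qquad
\Phi=\begin{cases}h^2\zeta^2,&\kappa\le1,\\ h\,\zeta^{2\gamma}(L\Delta)^{1-\gamma},&\kappa>1.\end{cases}$$

**Theorem 1.** *Let $\Gamma\ge1$ and $\eta LI\le\Gamma$. There is a constant $C_\Gamma$, depending only on $\Gamma$, such that*
$$W(\eta)\le C_\Gamma\min\{L\Delta,\mathcal E(\eta)\}.$$
*The average $\frac1n\sum_{r=1}^n\mathbb E\|\nabla F(\theta_r)\|^2$ is at most $C_\Gamma\mathcal E(\eta)$ if $\kappa\le1$. If $\kappa>1$, it is $O(n^{1/\gamma-1})$ as $n\to\infty$ with the other parameters fixed.*

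**Remark 1.** Take $p_m=1/M$, $n=\lceil\bar PT/2\rceil$, and the learning rate $\eta=\frac1L\sqrt{M/T}$ of [1]. If $T\ge MI^2\max\{1,4/\ln^2(1/P_O)\}$, then $\eta LI\le1$ and $\kappa\le1$. The bound becomes an absolute constant times
$$\frac{L\Delta/I+\sigma^2}{\sqrt{MT}}+\frac{J^2}{\tau}\sqrt{\frac MT}+\frac MT\big(\tau^2D^2+\tau\sigma^2+J^2\big).$$
The term of order $\tau D^2\sqrt{M/T}$ in [1] is absent. For small $h$ and $J=0$, this order agrees with [3].

**Theorem 2.** *Let $M$ be even, $p_m=1/M$, $\tau\ge2$ and $\eta LI\le\Gamma$. If $\kappa\le1$ or $\sigma^2\le\tau D^2$, then*
$$W(\eta)\ge c_\Gamma\min\{L\Delta,\mathcal E(\eta)\},$$
*where $c_\Gamma>0$ depends only on $\Gamma$.*

**Theorem 3.** *Let $\kappa>1$. For all $\Delta,D>0$, there is a problem satisfying A.1–A.3 with $M=d=2$ and $\sigma=J=0$ on which $F(\theta_r)\to\infty$ almost surely and, for some $c>0$,*
$$\mathbb E\|\nabla F(\theta_r)\|^2\ge c\,r^{1/\gamma-1}\qquad\text{for all }r\ge1.$$

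**Remark 2.** By Theorems 1 and 3, for $\eta\le1/L$ the average expected squared gradient norm stays bounded on every problem if and only if
$$\eta L\le P_O^{-1/(2I)}-1.$$
Above this value, even the best iterate has a worst-case floor proportional to $D^{2\gamma}$ for small $D$ and $\sigma=J=0$. No bound linear in $D^2$, such as that of [1], can hold there. The cause is the randomness of the interval: a deterministic interval of any length has $\kappa=0$ and is stable.

For the last result, set $X=L\Delta/n$, $\ell=\ln(e+L\Delta/\zeta^2)$, and
$$V=\frac{\bar\sigma^2}\tau+\frac{J^2}{\tau^2},\qquad Y=\zeta^2+\frac{J^2}{\tau^2},\qquad \Lambda=\min\Big\{\frac1{\bar P},\,1+\frac{\ell}{\ln(en\ell)}\Big\}.$$
If $\zeta=0$, set $\Lambda=1/\bar P$.

**Theorem 4.** *Up to an absolute constant, $\inf_{0<\eta\le1/L}W(\eta)$ is at most*
$$\min\Big\{L\Delta,\ \sqrt{XV}+(X^2Y)^{1/3}+\frac X\Lambda\Big\}.\tag{5}$$
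*It is at least an absolute constant times (5) if $M$ is even, $p_m=1/M$, $\tau\ge2$, and either $M\le n$ or $\sigma^2\le\tau D^2$.*

**Remark 3.** For $J=0$ and equal weights, [3, Theorem 2] gives the sum in (5) with $\Lambda$ replaced by $1$. That result concerns the mean of the local iterates and uses a weaker dissimilarity assumption. The gain $\Lambda$ is logarithmic and matters only for very small $\zeta$. Under the conditions of the lower bound, no further gain is possible.

## V. Conclusion

CoGC is stable exactly when $P_O(1+\eta L)^{2I}\le1$. We have determined its error floors, its divergence exponent and its optimally tuned rate. For a fixed learning rate above the threshold, our bounds need not match when $\sigma^2>\tau D^2$. In particular, we do not determine the threshold for $D=0$. The lower bounds concern CoGC with a constant learning rate and the quantizer class (2), and do not apply to other algorithms.

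## Appendix A: Proof of Theorem 1

In all appendices we take $L=1$. This loses no generality: replacing $F_m(x)$ by $LF_m(x/L)$ turns $(\eta,\Delta)$ into $(\eta L,L\Delta)$ and preserves gradient norms, $\sigma$, $D$ and $J$. In Appendices A–D, $\lesssim$ hides constants depending only on $\Gamma$.

Let $H_r=\mathbb EF(\theta_r)-\inf F$. Fix $r$, and let $x_m^k$, $k\ge0$, be the local iterates started at $\theta_r$ and continued forever. They are independent of $K=K_{r+1}$. Following [11], we track $\bar x^k=\sum_mp_mx_m^k$. Write $\operatorname{Var}(z_m)=\sum_mp_m\|z_m-\sum_jp_jz_j\|^2$, and define
$$s_k^2=\mathbb E\operatorname{Var}(x_m^k),\qquad B_k=\mathbb E\Big\|\sum_mp_m\nabla F_m(x_m^k)-\nabla F(\bar x^k)\Big\|^2,\qquad \mathcal B_r=\frac1\tau\sum_{k\ge0}w_kB_k.$$
By A.1, $B_k\le s_k^2$. Set $\nu^2=D^2+\eta\sigma^2$. By (3),
$$\nu^{2\gamma}\le(1+h)^\gamma\zeta^{2\gamma}\lesssim\zeta^{2\gamma}.\tag{6}$$

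We use three lemmas, proved in Appendices B–D. Together they also show, by induction on $r$, that $H_r$ and $\mathcal B_r$ are finite.

**Lemma 1.** *There are constants $C_1,C_2>0$, depending only on $\Gamma$, such that*
$$H_{r+1}\le H_r+\tfrac h2(\mathcal B_r+\eta\bar\sigma^2)+\tfrac12\eta^2J^2,\tag{7}$$
$$\mathbb E\|\nabla F(\theta_{r+1})\|^2\le C_1\frac{H_r-H_{r+1}}h+C_2\Big(\mathcal B_r+\frac{h\bar\sigma^2}\tau+\frac{(h+h^2)J^2}{\tau^2}\Big).\tag{8}$$

**Lemma 2.** *We have*
$$s_k\le D(a^k-1)+\sigma\sqrt{\eta(a^{2k}-1)/2},\qquad \eta\sum_{k\ge0}a^{-2k}B_k\le15\nu^2.\tag{9}$$

The second inequality is what reaches the threshold. The clients can separate at rate $a^k$, but the bias of their mean gradient cannot keep growing at that rate.

**Lemma 3.** *If $\kappa\le1$, then $\mathcal B_r\lesssim h^2\zeta^2$. If $\kappa>1$, then $\mathcal B_r\lesssim h\zeta^{2\gamma}H^{1-\gamma}$ for every $H\ge\max\{H_r,\nu^2/\gamma\}$.*

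Since $\|\nabla F(\theta_0)\|^2\le2\Delta$, we have $W\le2\Delta$. If $\kappa\le1$, averaging (8) over $0\le r<n$ and applying Lemma 3 proves both claims.

Let $\kappa>1$. If $\Delta<\nu^2/\gamma$, then (4) and (6) give $\Phi\gtrsim h\gamma^\gamma\Delta\gtrsim\Delta$, so $W\le2\Delta$ suffices. Otherwise, let $r<n$ be the first index with $H_r-H_{r+1}\le\Delta/n$. It exists because $H_0\le\Delta$ and $H_n\ge0$. The sequence decreases up to this index, so $H_r\le\Delta$. Now (8) and Lemma 3 with $H=\Delta$ give $W\lesssim\mathcal E$.

Finally, (7) and Lemma 3 give $H_{r+1}\le H_r+C(1+H_r)^{1-\gamma}$, with $C$ independent of $r$. By concavity, $(1+H_{r+1})^\gamma\le(1+H_r)^\gamma+\gamma C$. Hence $H_r=O(r^{1/\gamma})$ and $\mathcal B_r=O(r^{1/\gamma-1})$. Averaging (8) finishes the proof. ∎

## Appendix B: Proof of Lemma 1

Let $f_k=\mathbb EF(\bar x^k)-\inf F$, $G_k=\mathbb E\|\nabla F(\bar x^k)\|^2$ and $\mathcal G=\tau^{-1}\sum_kw_kG_k$. For $\eta\le1$ and any vectors $g,g'$,
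$$-\eta\langle g,g'\rangle+\tfrac{\eta^2}2\|g'\|^2\le-\tfrac\eta2\|g\|^2+\tfrac\eta2\|g-g'\|^2.\tag{10}$$
Smoothness and A.2 therefore give
$$f_{k+1}\le f_k-\tfrac\eta2G_k+\tfrac\eta2B_k+\tfrac{\eta^2}2\bar\sigma^2.$$
Multiply by $w_k$ and sum over $k<N$. We have $\sum_{k<N}w_k(f_k-f_{k+1})=H_r-\mathbb Ef_{\min(K,N)}$. Let $N\to\infty$ and use Fatou's lemma. Since (2) gives $H_{r+1}\le\mathbb Ef_K+\eta^2J^2/2$, we obtain
$$\mathcal G\le\frac{2(H_r-H_{r+1})}h+\mathcal B_r+\eta\bar\sigma^2+\frac{\eta^2J^2}h.\tag{11}$$
As $\mathcal G\ge0$, this proves (7).

Let $\bar G_j,\bar B_j$ be the means of $G_k,B_k$ over the block $(j-1)I\le k<jI$. For $k$ in this block,
$$\mathbb E\|\bar x^{jI}-\bar x^k\|^2\le3\Gamma^2(\bar G_j+\bar B_j)+3\Gamma\eta\bar\sigma^2.$$
Smoothness and averaging over the block yield
$$G_{jI}\le(2+6\Gamma^2)\bar G_j+6\Gamma^2\bar B_j+6\Gamma\eta\bar\sigma^2.$$
On the block, $\Pr(K=jI)=Iw_k/\tau$. Therefore
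$$\mathbb EG_K\le(2+6\Gamma^2)\mathcal G+6\Gamma^2\mathcal B_r+6\Gamma\eta\bar\sigma^2.$$
Combine this with (11), $\eta=h/\tau$ and $\mathbb E\|\nabla F(\theta_{r+1})\|^2\le2\mathbb EG_K+2\eta^2J^2$ to get (8). ∎

## Appendix C: Proof of Lemma 2

Let $\mathbf e_k=\sum_mp_m\nabla F(x_m^k)-\nabla F(\bar x^k)$ and $E_k=\mathbb E\|\mathbf e_k\|^2$. The bias–variance identity gives
$$\operatorname{Var}(\nabla F(x_m^k))+\|\mathbf e_k\|^2=\sum_mp_m\|\nabla F(x_m^k)-\nabla F(\bar x^k)\|^2\le\operatorname{Var}(x_m^k).$$
By Young's inequality,
$$y_k^2:=\mathbb E\operatorname{Var}\big(x_m^k-\eta\nabla F(x_m^k)\big)\le as_k^2+a\eta\,\mathbb E\operatorname{Var}(\nabla F(x_m^k))\le a^2s_k^2-a\eta E_k.$$
By A.2 and A.3, $s_{k+1}^2\le(y_k+\eta D)^2+\eta^2\sigma^2$. Since $y_k\le as_k$ and $s_0=0$, induction and the triangle inequality in $\mathbb R^2$ give
$$s_k\le D(a^k-1)+\eta\sigma\Big(\sum_{i<k}a^{2i}\Big)^{1/2}.$$
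As $a^2-1\ge2\eta$, this proves the first claim. In particular, $s_k+D\le\sqrt{3/2}\,\nu a^k$.

Keeping the negative term in the bound on $y_k^2$, we have
$$s_{k+1}^2\le a^2s_k^2-a\eta E_k+2a\eta D(s_k+D)+\eta^2\sigma^2.$$
Divide by $a^{2k+2}$ and sum. The terms in $s_k^2$ telescope, leaving
$$\frac\eta a\sum_ka^{-2k}E_k\le\sqrt6\,D\nu+\frac{\eta\sigma^2}2\le3\nu^2.$$
The second claim follows from $a\le2$, $B_k\le2E_k+2D^2$ and $\eta\sum_ka^{-2k}\le4/3$. ∎

## Appendix D: Proof of Lemma 3

If $\nu=0$, then $\mathcal B_r=0$ by (9). Assume $\nu>0$.

*1) $\kappa\le1$ and $h\ge1/8$.* By (3) and (9), $\mathcal B_r\lesssim\nu^2/h=D^2/h+\sigma^2/\tau\lesssim h^2\zeta^2$.

*2) $\kappa\le1$ and $h<1/8$.* By (9), $B_k\le2\eta^2e^{2\eta k}(D^2k^2+\sigma^2k)$. Also $w_k\le e^{1-k/\tau}$ and $2\eta\le1/(4\tau)$. Summing gives $\mathcal B_r\lesssim\eta^2(D^2\tau^2+\sigma^2\tau)=h^2\zeta^2$.

*3) $\kappa>1$.* Put $Q=H/\nu^2\ge1/\gamma$, and let $k_0$ be the least integer with $a^{2k_0}\ge Q$. Then $a^{2k_0}\le4Q$, so $s_{k_0}^2\le6H$ and $\eta k_0\le a^{k_0}\le2Q$. By (9),
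$$\eta\sum_{k<k_0}a^{-2\gamma k}B_k\le15\nu^2Q^{1-\gamma}=15HQ^{-\gamma}.\tag{12}$$

For later times, we use the fact that a client can only descend a limited distance in $F$. Applying (10) to a single client and summing gives
$$\eta\sum_{i<k}\mathbb E\|\nabla F(x_m^i)\|^2\le2H+\eta k(D_m^2+\eta\sigma^2).$$
Let $k\ge k_0$ and $t=\eta(k-k_0)$. Split each step into its global gradient, dissimilarity and noise parts. Since $\nu^2\le\gamma H$,
$$\sum_mp_m\mathbb E\|x_m^k-x_m^{k_0}\|^2\le3t(2H+\eta k\nu^2)+3t^2D^2+3t\eta\sigma^2\le H(15t+6\gamma t^2).$$
Thus $B_k\le s_k^2\lesssim H(1+t+\gamma t^2)$. Moreover $a^{-2\gamma k}\le Q^{-\gamma}e^{-\gamma t}$, so
$$\eta\sum_{k\ge k_0}a^{-2\gamma k}B_k\lesssim\gamma^{-2}HQ^{-\gamma}.\tag{13}$$
By (3), (12) and (13), $\mathcal B_r\lesssim(h\gamma^2)^{-1}\nu^{2\gamma}H^{1-\gamma}$. Now apply (4) and (6). ∎

## Appendix E: Proof of Theorem 2

In this appendix and in Appendix G, implied constants are absolute.

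**Lemma 4.** *Let $M$ be even, $p_m=1/M$, $\tau\ge2$ and $\eta\le1$. Then $W(\eta)\gtrsim\min\{\Delta,\Psi\}$ for each of the following $\Psi$:*

- *(a) $\Delta/(n\min\{h,1/\bar P\})$;*
- *(b) $h\bar\sigma^2/\tau+(h+h^2)J^2/\tau^2$;*
- *(c) $\min\{h,1\}^2\zeta^2$;*
- *(d) $\gamma^{-1}D^{2\gamma}\Delta^{1-\gamma}$, if $\kappa>1$;*
- *(e) $\Delta\big(\sigma^2/(M\tau n\Delta)\big)^{2\gamma}$, if $\kappa>1$.*

Theorem 2 follows from (a)–(d), because $\gamma h\le1+\Gamma$ by (3), and $\zeta^2\le2D^2$ when $\sigma^2\le\tau D^2$.

To prove the lemma, it suffices to give problems with initial gap $O(\Delta)$. Rescaling $\Delta$ by a constant changes each claim by only a constant factor.

*Proof of (a).* We prescribe gradients along the trajectory, in the spirit of [12]. All clients share $F:\mathbb R\to\mathbb R$, with no noise or quantization. Let
$$N=I\lceil2n/\bar P\rceil,\qquad g_k=\varepsilon a^{-\operatorname{dist}(k,I\mathbb Z)},\qquad x_0=\theta_0=0,\qquad x_{k+1}=x_k+\eta g_k.$$
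Set $F'(x_k)=-g_k$ for $k\le N$, and interpolate linearly. Keep $F'$ constant to the left of $0$. To the right of $x_N$, let it rise with slope one until it reaches zero, where it stays.

Since $|g_{k+1}-g_k|\le\eta g_k$, the function $F$ is $1$-smooth. Step $k$ lowers $F$ by at most $\frac32\eta g_k^2$, so a round lowers it by $O(\varepsilon^2\min\{\eta I,1\})$. The initial gap is thus $O(\Delta)$ for $\varepsilon^2=\Delta/(1+n\min\{h,1/\bar P\})$. By Markov's inequality, $K_1+\dots+K_n\le N$ with probability at least $1/2$. On this event, $|F'(\theta_r)|=\varepsilon$ for all $r\le n$.

*Proof of (b).* Take $F_m(x)=x^2/2$ and $\theta_0=\sqrt\Delta$. Use symmetric gradient errors $\pm\sigma$ and quantization errors $\pm\eta\sqrt MJ$. With $\rho=\mathbb E(1-\eta)^{2K}$,
$$\mathbb E\theta_{r+1}^2=\rho\,\mathbb E\theta_r^2+(1-\rho)\Big(\frac{\eta\bar\sigma^2}{2-\eta}+\frac{\eta^2J^2}{1-\rho}\Big).$$
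Since $1-\rho\le\min\{1,2h\}$, the bracket is $\gtrsim\Psi$. Induction on $r$ gives the claim.

*Proof of (c).* We adapt the kinked quadratic of [5], [6] to random intervals. Let $F'(x)=(3x+|x|)/4$. Half of the clients have objective $F-Dx$, and half have $F+Dx$. The gradient noise is $\mathcal N(0,\sigma^2)$, and transmission is exact.

After a synchronization, let $\lambda_k=M^{-1}\sum_m\mathbb E|x_m^k|$ and $\alpha=1-3\eta/4$. Then
$$\mathbb E\bar x^{k+1}=\alpha\,\mathbb E\bar x^k-\eta\lambda_k/4.\tag{14}$$
For $k\ge1$, put $j=\min\{k,\lceil1/(2\eta)\rceil\}$. The map $x\mapsto x-\eta F'(x)$ has slope at least $1-\eta$, and $(1-\eta)^i\ge1/2$ for $i<j$. This gives two bounds on $\lambda_k$.

First, couple the two client types with the same noise. At time $k$ they are at least $\eta Dj$ apart, so $\lambda_k\ge\eta Dj/2$.

Second, let $\xi\sim\mathcal N(0,1)$ be the normalized sum of a client's last $j$ noise variables. Condition on the orthogonal components and on the earlier history. Then $x_m^k$ is monotone in $\xi$, with absolute slope at least $\eta\sigma\sqrt j/2$. Since $\min_z\mathbb E|\xi-z|\ge1/2$, we get $\lambda_k\ge\eta\sigma\sqrt j/4$.

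Together, these give $\lambda_k\gtrsim\min\{h,1\}\zeta$ for $k\ge\max\{1,\tau/4\}$.

Bernoulli's inequality gives $\Pr(K\ge\tau/2)\ge1/2$, and $\tau\ge2$ gives $\Pr(K\ge2)\ge1/2$. These events are nested, so both hold with probability at least $1/2$. Keeping only the last $\lfloor K/2\rfloor$ indices on that event,
$$\frac\eta4\,\mathbb E\sum_{k<K}\alpha^{K-1-k}\lambda_k\ge c\min\{h,1\}^2\zeta$$
for an absolute $c>0$. Let $\rho=\mathbb E\alpha^K$, so that $1-\rho\le\min\{h,1\}$. By (14),
$$\mathbb E\theta_{r+1}\le\rho\,\mathbb E\theta_r-(1-\rho)\,c\min\{h,1\}\zeta.$$
Start at $\theta_0=-\min\{\sqrt\Delta,c\min\{h,1\}\zeta\}$. Then $\mathbb E\theta_r\le\theta_0$ for all $r$, and so $\mathbb E|F'(\theta_r)|^2\ge\theta_0^2/4$.

*Proof of (d).* Assume $D>0$. Set
$$\varepsilon=\sqrt{\gamma\Delta},\qquad\delta=\min\{D,\varepsilon\},\qquad Z=2\varepsilon/\gamma,\qquad U=\varepsilon+8Z.$$
We use three functions.

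- $\psi$ is even, with $\psi(0)=0$ and $\psi'(u)=-\min\{u,\varepsilon\}+(u-U)_+$ for $u\ge0$.
- $\phi(u)=Z\phi_0((|u|-\varepsilon)/(4Z))$, where $\phi_0(0)=0$ and $\phi_0'(x)=(1-|x-1|)_+$. Thus $\phi=0$ for $|u|\le\varepsilon$, $\phi=Z$ for $|u|\ge U$, $|\phi'|\le1/4$ and $|\phi''|\le1/(16Z)$.
- $g$ is the Huber function with $g(0)=0$ and $g'(y)=\max\{-Z,\min\{y,Z\}\}$.

Define
$$F(u,v)=\psi(u)+\tfrac12g(v-\phi(u)),\qquad\theta_0=(0,0).$$
For $\varepsilon<|u|<U$, we have $\psi''=0$, and the Hessian has norm at most $\frac12(\frac{17}{16}+\frac1{16})<1$. Elsewhere it is diagonal with entries in $[-1,1]$, almost everywhere. Hence $F$ is $1$-smooth. Its initial gap is at most $\varepsilon U+\varepsilon^2/2=O(\Delta)$.

Give half of the clients $F-\delta u$ and half $F+\delta u$, with no noise or quantization. Both objectives are bounded below. The two trajectories are mirror images, so every $\theta_r$ has $u=0$.

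Follow a client of the first type from $(0,v)$ with $v\in[0,Z]$. With $y=\phi(u)-v$, its step is
$$u^+=u+\eta\big(\delta-\psi'(u)-\tfrac12y\phi'(u)\big),\qquad v^+=v+\tfrac\eta2y.$$
So $v$ stays in $[0,Z]$, where these formulas apply. For fixed $v$, smoothness makes $u^+$ nondecreasing in $u$. Also $u^+>u$ at $u=0,\varepsilon,U$. Hence none of these three values is ever crossed downward.

Initially $y\le0$. Since $u^+-u\le\eta(2\varepsilon+(-y)_+/8)$,
$$y^+\le(1-\tfrac\eta2)y+\tfrac{\eta\varepsilon}2+\tfrac\eta{32}(-y)_+.$$
It follows that $y\le\varepsilon$ at all times.

Until it reaches $\varepsilon$, the first coordinate equals $\delta(a^k-1)$. On $[\varepsilon,U]$, it gains at least $7\eta\varepsilon/8$ per step. Therefore $u\ge U$ at all times
$$k\ge k_*:=\log_a(2\varepsilon/\delta)+21/(\gamma\eta).$$
At those times, $v\ge Z-\varepsilon\ge\varepsilon/\gamma$. Since $\|\nabla F(0,v)\|=v/2$, (4) gives, for every $r\ge1$,
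$$\mathbb E\|\nabla F(\theta_r)\|^2\ge\frac{\varepsilon^2}{4\gamma^2}a^{-2\gamma k_*}\gtrsim\frac\Delta\gamma\Big(\frac\delta\varepsilon\Big)^{2\gamma}\ge\min\{\Delta,\Psi\}.$$
To cover $r=0$, add a third coordinate $z$ with objective $z^2/2$ and initial value $\sqrt\Delta$.

*Proof of (e).* Assume $\sigma>0$, and give all clients the function $F$ of (d). Let $\beta=1/(2M\tau n)$ and $\delta=\min\{\sigma\sqrt\beta,\varepsilon\}$. For half of the clients, the gradient noise in $u$ is $-\delta$ with probability $1-\beta$, and $\delta(1-\beta)/\beta$ otherwise. Reverse the signs for the other half. Then A.2 holds, and the trajectories are those of (d) until a rare value is drawn.

A given step has no rare value at any client with probability $(1-\beta)^M\ge e^{-1/(\tau n)}$. For $1\le r\le n$, conditionally on $K_r\ge k_*$, the mean of $K_1+\dots+K_r$ is at most $n\tau+k_*$. By Jensen's inequality, the probability that $K_r\ge k_*$ and no rare value precedes the $r$-th recovery is at least
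$$a^{-2\gamma k_*}e^{-1-k_*/\tau}\ge e^{-1}a^{-4\gamma k_*}.$$
Here we used $e^{-1/\tau}\ge P_O^{1/I}$. Hence $\mathbb E\|\nabla F(\theta_r)\|^2\gtrsim\Delta(\delta/\varepsilon)^{4\gamma}$, which proves (e). ∎

## Appendix F: Proof of Theorem 3

The construction works like a flashing ratchet [13]. During a long outage, two clients descend opposite sides of a ridge. Their average then lands on a higher part of the ridge, from which it cannot return.

*1) The objective.* Fix smooth even functions $A,\phi$ on $\mathbb R$ such that:

- $A\ge2$ everywhere, and $A(t)=100-t^2$ for $|t|\le8$;
- $A\le100$ and $A'\ge-19$ on $[0,9]$, and $A'(9)=100$;
- $\phi=0$ on $[-1,1]$, $0\le\phi'\le1$ on $[0,\infty)$, and $\phi(8)>2\pi+\frac12$.

The last condition is feasible because $2\pi+\frac12<7$. Let $s$ be even, with $s(0)=0$ and $s'(x)=\min\{x,(3-x)_+/2\}$ for $x\ge0$. Let $\omega=500$ and $\alpha=\mu^2$, where $\mu>0$ is small. For $v>0$, put
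$$t=u/v,\qquad\vartheta=\omega\ln v-\phi(t),\qquad P=v^2(A(t)+\cos\vartheta),\qquad S=\alpha^2v^2s(t/\alpha).$$
Let $\chi(t)\in[0,1]$ be a smooth even cutoff, equal to $1$ for $|t|\le10$ and to $0$ for $|t|\ge11$. Set $\chi=0$ for $v\le0$. Define
$$F=\chi\cdot\big(\mu P-(1-2\mu)S\big)+(1-\chi)\mu(u^2+v^2).$$

The Hessian of $\chi P+(1-\chi)(u^2+v^2)$ is continuous off the origin and invariant under scaling by $e^{2\pi/\omega}$. It is therefore bounded. Direct differentiation gives
$$S_u=\alpha vs'(t/\alpha),\qquad\|\nabla S\|=O(\alpha v),\qquad S_{uu}=s''(t/\alpha),\qquad S_{uv},S_{vv}=O(\alpha).$$
On the ridge $|t|\le\alpha$,
$$F=\mu v^2\big(100+\cos(\omega\ln v)\big)-u^2/2,\tag{15}$$
with Hessian $\operatorname{diag}(-1,O(\mu))$. Elsewhere the Hessian has norm at most $\frac12+O(\mu)$, almost everywhere. As $F$ is $C^1$, it is $1$-smooth for small $\mu$. Also $F\ge c\mu(u^2+v^2)$ for some $c>0$.

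Define $v_j$ by $\omega\ln v_j=\pi/2+2\pi j$, for $j\in\mathbb Z$. Choose $j_0$ with $F(0,v_{j_0})\le\Delta$, and start at $\theta_0=(0,v_{j_0})$. Let $\delta=\min\{D,\mu^2v_{j_0}\}$, $F_{1,2}=F\mp\delta u$ and $p_1=p_2=1/2$. Then A.1–A.3 hold. By symmetry, each $\theta_r$ has the form $(0,v)$, and it suffices to follow client 1. We say that $(0,v)$ has *level* $j$ if $v_j\le v<v_{j+1}$.

*2) The level never decreases.* For $j\ge j_0$, we show that local steps preserve
$$\Omega_j=\{v>0,\ 0\le t\le9,\ \vartheta\ge\pi/2+2\pi j\}.$$
This suffices, because $\Omega_j$ contains the points of level $j$, and $v\ge v_j$ on $\Omega_j$.

Put $q=A'+\phi'\sin\vartheta$ and $z=\omega\sin\vartheta-2A-2\cos\vartheta$. Then $\nabla P=v\,(q,-z-tq)$. The derivatives of $t$ and $\vartheta$ along $-\nabla P$ are
$$\dot t=-(1+t^2)q-tz,\qquad\dot\vartheta=(\omega+t\phi')(z+tq)+\phi'q.$$
At $t=9$, we have $q\ge99$ and $|z|\le702$, so $\dot t<0$. If $\sin\vartheta=1$ and $0\le t\le9$, then $q\ge-20$ and $z+tq\ge120$, so $\dot\vartheta>0$. Both derivatives are continuous functions of $(t,\vartheta\bmod2\pi)$ on a compact set. The signs therefore persist, with a uniform margin, near these two boundaries.

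On $\Omega_j$, a local step has displacement $-\eta\mu(\nabla P+O(\mu v))$. It changes $t$ by $\eta\mu(\dot t+O(\mu))$ and $\vartheta$ by $\eta\mu(\dot\vartheta+O(\mu))$. For small $\mu$, it cannot cross either boundary. Finally, $u^+$ is nondecreasing in $u$ and equals $\eta\delta$ at $u=0$, so $u\ge0$ is preserved.

*3) A long outage raises the level.* Start at level $j$. Let $k_1$ be the first local time at which $\omega\ln(v/v_{j+1})\ge1/2$. Before $k_1$,
$$\phi(t)=\omega\ln v-\vartheta<2\pi+\tfrac12,$$
so $t<8$ and $u<16v_j$. In this range, $q\le-t$ and $S_u\ge0$, which gives $u^+\ge(1+\eta\mu)u$. Until $u$ exceeds $\alpha v_j$, (15) gives $u=\delta(a^k-1)$. Hence
$$k_1\le\log_a(v_j/\delta)+C,$$
where $C$ does not depend on $j$ or on the starting point.

Let $k_2$ be the first multiple of $I$ with $k_2\ge k_1$. Take $\mu$ so small that $I$ steps change $\omega\ln v$ by at most $1/2$. At time $k_2$, we then have $\omega\ln(v/v_{j+1})\in[0,1]$. If $K=k_2$, the next global model has level $j+1$, and its gradient norm is at least
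$$\mu v(500\cos1-202)\ge60\mu v_j.$$
This event has probability
$$\bar PP_O^{k_2/I-1}\ge\bar Pa^{-2\gamma k_1}\ge c_1v_j^{-2\gamma},\tag{16}$$
with $c_1>0$ independent of $j$ and of the starting point.

*4) Divergence.* By (16), the expected number of recoveries spent at level $j$ is at most $v_j^{2\gamma}/c_1$. So the level tends to infinity almost surely, and so does $F(\theta_r)$.

Summing a geometric series, the expected time to reach level at least $j$ is $O(v_j^{2\gamma})$. Let $j(r)$ be the level of $\theta_r$. By Markov's inequality, there is $c_2>0$ such that, for each $r\ge1$, we have $v_{j(r-1)}^{2\gamma}\ge c_2r$ with probability at least $1/2$. Applying (16) once more,
$$\mathbb E\|\nabla F(\theta_r)\|^2\ge c_1(60\mu)^2\,\mathbb E\,v_{j(r-1)}^{2-2\gamma}\ge c\,r^{1/\gamma-1}.\qquad∎$$

## Appendix G: Proof of Theorem 4

*1) Upper bound.* Let $h\le\Lambda/8$. Then $\eta I\le1$, so Theorem 1 applies with $\Gamma=1$. We claim that $\Phi\lesssim h^2\zeta^2+X/h$. Only the case $\kappa>1$, $\zeta>0$ needs an argument.

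In that case, (4) gives $h>1/2$, so $\ell/\ln(en\ell)\ge8h-1\ge6h$. In particular, $\ell\ge6h>3$ and $\Delta/\zeta^2\ge e^\ell/2$. Using $\gamma\ge1/(2h)$,
$$\Phi\le2h\Delta e^{-\ell/(2h)}\le2h\Delta(en\ell)^{-3}\le X/h.$$
Thus $W\lesssim X/h+hV+h^2Y$. Choose $h=\min\{\Lambda/8,\sqrt{X/V},(X/Y)^{1/3}\}$, and recall that $W\le2\Delta$.

*2) Lower bound.* Fix $\eta\le1$. Lemma 4(a), (b) and the arithmetic–geometric mean inequality give
$$W\gtrsim\min\{\Delta,\ \sqrt{XV}+(X^2J^2/\tau^2)^{1/3}\}.$$

Next we show that $W\gtrsim X/\Lambda$. Lemma 4(a) gives this if $P_O<1/2$, if $\Lambda=1/\bar P$, or if $h\le24\Lambda$. In the remaining case, $\ln(1/P_O)\le2\bar P$. So $\gamma\le2/h\le1/(12\Lambda)$, and $\kappa>1$. Use Lemma 4(d) if $\sigma^2\le\tau D^2$, and Lemma 4(e) with $M\le n$ otherwise. Either way,
$$W\gtrsim\Delta e^{-2\gamma\ell-4\gamma\ln n}\ge\Delta(en\ell)^{-1/2}\gtrsim\frac{\Delta\ln(en\ell)}{n\ell}\ge\frac X\Lambda.$$

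It remains to show that $W\gtrsim\min\{\Delta,(X^2\zeta^2)^{1/3}\}$ for $\zeta>0$. If $h\le1$, this follows from Lemma 4(a) and (c). If $h>1$ and $\zeta^2\ge X$, it follows from (c). If $y=X/\zeta^2>1$, then $\ell\le2+\ln n+\ln y$, so $\Lambda\le3+\ln y\lesssim y^{1/3}$. Hence $W\gtrsim X/\Lambda\gtrsim(X^2\zeta^2)^{1/3}$. ∎
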